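# Lower bounds for fragments of real analysis: A theory of convex functions without arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decision method for $RDF^+$, a quantifier-free theory of $C^1$ real functions, translates formulas into Tarski's elementary algebra. We ask how much of the language must be given up before real algebra can be avoided, and find that giving up all of its arithmetic is not enough.

Consider conjunctions that declare one function $f$ convex on $\mathbb R$ and otherwise contain only equalities and disequalities between terms built from variables by $f$ and its derivative. They contain no arithmetic operation, constant or order symbol. We show that, once $f$ and the auxiliary variables are projected away, they define exactly the semialgebraic sets over $\mathbb Q$. The conjunction is computable in polynomial time from an existential definition of the set.

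We then admit order comparisons and Boolean connectives, still without arithmetic. A fixed number of functions are declared convex or strictly convex on $\mathbb R$, and no other interval predicate is used. Satisfiability is NP-complete if at most one function is so declared and its derivative is not mentioned. It is $\exists\mathbb R$-complete in all other cases.

**Key words:** Decidable theories, Existential theory of the reals, Convex functions, Universality.

**MS Classification 2020:** 03B25, 68Q17, 26A51.

## Introduction

This paper establishes limits on simplifying the decision method for $RDF^+$, the theory of reals with differentiable functions of Buriola, Cantone, Cincotti, Omodeo and Spartà [2].

Tarski's algorithm for the elementary algebra of real numbers [16] underlies a series of decision procedures for fragments of analysis [4, 3, 2]. Each replaces function variables by finitely many real variables and hands the result to Tarski's algorithm. As observed in [2], the procedure thereby inherits the cost of real algebra. For the full language this is inevitable, since polynomial equations are among its formulas. However, almost all the sample theorems in [2] contain no sum or product, and one might hope to decide such statements by reasoning about order alone.

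We show that this hope fails very early, by reversing the translation of [2]: we eliminate arithmetic in favour of one function. Every existential formula of real algebra can be expressed by equalities and disequalities involving a single convex function and its derivative (Theorem 3.1). The idea is that a convex function is affine between two points where its derivative agrees. When an interval returns identically to itself through three affine pieces, their slopes have product 1. These slopes are numbers, to which the function can be applied in turn.

We also locate the threshold (Theorem 4.2). Take arithmetic-free formulas whose only interval atoms declare $k$ distinct functions convex, or strictly convex, on the whole line. Satisfiability is $\exists\mathbb R$-complete if $k\ge2$, or if $k=1$ and the derivative of that function is available. Otherwise it is NP-complete. Here $\exists\mathbb R$ is the class of problems reducible in polynomial time to the existential theory of the reals.

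---

Sec. 1 presents the fragment and the examples that serve as building blocks. Sec. 2 describes the reductions, and Sec. 3 proves them correct. Sec. 4 gives the decision algorithm below the threshold. Sec. 5 discusses related work and open cases.

## 1 The Pure Fragment of $RDF^+$

### 1.1 Syntax and semantics

There are numerical variables $x,y,\dots$ and function variables $f,g,\dots$

**Definition 1.1.** *Pure terms* are obtained from numerical variables through the constructs $f(t)$ and $D[f](t)$. A *pure formula* is a Boolean combination of atoms $s=t$ and $s>t$ between pure terms. It is *equational* if it is a conjunction of literals $s=t$ and $s\ne t$.

A *convexity atom* is $\mathrm{Convex}(f)_{]-\infty,+\infty[}$ or $\mathrm{Strict\_Convex}(f)_{]-\infty,+\infty[}$. We omit the subscript. ⊣

As in [2], an assignment sends numerical variables to reals and function variables to $C^1$ functions on $\mathbb R$, and $D$ denotes differentiation. We use the same letter for a variable and its value. The notation $f^j(t)$ stands for $j$ nested applications, written out in full.

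**Definition 1.2.** The set *defined* by $\varphi$ in the variables $z_1,\dots,z_d$ consists of the values that $(z_1,\dots,z_d)$ takes in the models of $\varphi$. ⊣

### 1.2 Expressing algebraic facts without arithmetic

In this subsection $f$ is convex. Since $f'$ is monotone,

$$f'(a)=f'(b)=s\quad\Longrightarrow\quad f(b)-f(a)=s\,(b-a).\tag{$\star$}$$

**Example 1.1** (zero). If $x\ne y$, $f(x)=f(y)$ and $D[f](x)=D[f](y)=o$, then $o=0$. ⊣

**Example 1.2** (dilation). If $f(0)=0$ and $D[f](x)=D[f](0)=\lambda$, then $f(x)=\lambda x$. ⊣

**Example 1.3** (products). Let $\mathrm{Cyc}(v;r,s,t)$ stand for

$$D[f](v)=r\ \wedge\ D[f](f(v))=s\ \wedge\ D[f](f^2(v))=t\ \wedge\ f^3(v)=v .$$

If this holds for $v=p$ and for $v=q$, three uses of $(\star)$ give $q-p=rst\,(q-p)$. Hence $rst=1$ when $p\ne q$. ⊣

For a strictly monotone triple $T=(a,b,c)$, put $|T|=|c-a|$ and $\rho(T)=(b-a)/(c-a)$. Functions act on triples entrywise. For triples, "increasing" always means strictly increasing.

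**Example 1.4** (ratios). If $T$ is strictly monotone and $f(T)$ is increasing, then $\rho(f(T))\le\rho(T)$. Indeed, with $\rho=\rho(T)$, convexity gives $f(b)\le(1-\rho)f(a)+\rho f(c)$. ⊣

**Example 1.5** (reciprocals). Suppose that

$$p<q\ \wedge\ f(q)<f(p)\ \wedge\ f^2(p)=p\ \wedge\ f^2(q)=q,\tag{1}$$

and let $\mu<0$ be the slope of the chord over $[p,q]$. The chord over $[f(q),f(p)]$ has slope $1/\mu$. Using fresh $p,q$ each time, define

$$\begin{aligned}\mathrm{Below}(x,x')&:\quad (1)\ \wedge\ x<D[f](p)\ \wedge\ x'<D[f](f(q)),\\ \mathrm{Above}(x,x')&:\quad (1)\ \wedge\ x>D[f](q)\ \wedge\ x'>D[f](f(p)).\end{aligned}$$

The first implies $x<\mu<0$ and $x'<1/\mu<1/x$. The second implies $x>\mu$ and, provided $x<0$, also $x'>1/\mu>1/x$.

For $T=(a,b,c)$ and $V=(a',b',c')$, let $\mathrm{Inv}(T,V)$ stand for

$$a<b<c\ \wedge\ a'>b'>c'\ \wedge\ \mathrm{Below}(a,a')\ \wedge\ \mathrm{Above}(b,b')\ \wedge\ \mathrm{Below}(c,c').$$

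This forces $c<0$. As $1/x$ is concave for $x<0$, with $\rho=\rho(T)$ we get

$$b'>1/b\ge(1-\rho)/a+\rho/c>(1-\rho)a'+\rho c'.$$

Since $c'<a'$, it follows that $\rho(V)\le\rho(T)$. ⊣

## 2 The Reductions

### 2.1 From real algebra to equational formulas

Let $\Theta(z_1,\dots,z_d)$ be an existential formula of elementary algebra. We perform three polynomial-time transformations

$$\Theta\leadsto\Gamma\leadsto\Sigma\leadsto\varphi_\Theta .$$

**1. $\Theta\leadsto\Gamma$ (passage to positive unknowns).** By naming subterms and subformulas, write the set defined by $\Theta$ as a projection of the solution set of a system of polynomial equations, each of bounded size [8, proof of Prop. 3.2].

Replace every variable $X$ by $\xi_X-\omega$, with a single new unknown $\omega$. Expand, move negative monomials to the opposite side, add 1 to both sides, and name all subterms. This gives a system $\Gamma$ of equations of the forms

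$$\xi=1,\qquad \xi\eta=\zeta,\qquad \xi+\eta=\zeta .$$

Write $\xi_i$ for $\xi_{z_i}$. For every real solution of $\Gamma$, the tuple $(\xi_i-\omega)_{i\le d}$ satisfies $\Theta$. Conversely, taking $\omega$ large shows that every tuple satisfying $\Theta$ arises from a solution in *positive* reals.

**2. $\Gamma\leadsto\Sigma$ (reduction to two constraints).** We call the unknowns of $\Sigma$ *registers*. Three of them, $u,\bar u,b$, are distinguished. The constraints are

$$R(a,a',c):\ aa'c=1,\qquad\qquad S(a,c):\ a+c=b .$$

A *solution* must also satisfy $u=1$ and $\bar u=-1$. It is *well signed* if $b$, the first two arguments of every $R$, and the first argument of every $S$ are negative.

We use two abbreviations, where $c$ is fresh in the first and $w$ is fresh in the second:

- $\mathrm{Prod}(a,a',a'')$ is $R(a,a',c)\wedge R(a'',\bar u,c)$, and forces $a''=-aa'$;
- $\mathrm{Neg}(a,c)$ is $R(a,w,u)\wedge R(w,\bar u,c)$, and forces $c=-a$.

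Give each unknown $\xi$ of $\Gamma$ a register $\bar\xi$, standing for $-\xi$, and let $b$ be $\bar\omega$. Put in $\Sigma$:

- $R(\bar u,\bar u,u)$;
- $R(\bar\xi,\bar u,u)$ for each equation $\xi=1$;
- $\mathrm{Prod}(\bar\xi,\bar\eta,\bar\zeta)$ for each equation $\xi\eta=\zeta$;
- $\mathrm{Prod}(w,b,\bar\xi)$, $\mathrm{Prod}(w,t,\bar\eta)$, $\mathrm{Neg}(t,c)$, $S(s,c)$ and $\mathrm{Prod}(w,s,\bar\zeta)$, with fresh $w,t,c,s$, for each equation $\xi+\eta=\zeta$;
- $S(\bar\xi_i,z_i)$, with a new register $z_i$, for $i=1,\dots,d$.

The fourth item forces $\xi=wb$, $\eta=wt$, $s=b+t$ and $\zeta=ws=\xi+\eta$. The last forces $z_i=\xi_i-\omega$. A positive solution of $\Gamma$ extends to a well-signed solution of $\Sigma$, since then $w=\xi/b$, $t=\eta/w$ and $s=b+t$ are negative. We have shown:

**Lemma 2.1.** *In every solution of $\Sigma$, the tuple $(z_1,\dots,z_d)$ satisfies $\Theta$. Every tuple satisfying $\Theta$ occurs in a well-signed solution.*

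**3. $\Sigma\leadsto\varphi_\Theta$ (elimination of arithmetic).** Number the $R$-constraints $1,\dots,m$ and put $N=2m+2$. Introduce numerical variables $o,o',o'',\lambda$, variables $p_k,q_k$ for $k\le m$, and variables $a^{(j)}$ for each register $a$ and $|j|\le N+1$. The intended value of $a^{(j)}$ is $\lambda^ja$.

Let $H(a,y)$ stand for

$$D[f](a^{(N+1)})=u^{(-N-1)}\ \wedge\ D[f](f(a^{(N+1)}))=\bar u^{(N)}\ \wedge\ f^2(a^{(N+1)})=y .$$

Then $\varphi_\Theta$ is the conjunction of $\mathrm{Convex}(f)$ with the following literals.

a) $o'\ne o''$, $\ f(o')=f(o'')$, $\ D[f](o')=D[f](o'')=o$.

b) $f(o)=o$, $\ D[f](o)=\lambda$, $\ \lambda\ne o$, and, for each register $a$ and $-N-1\le j\le N$,
$$D[f](a^{(j)})=\lambda,\qquad f(a^{(j)})=a^{(j+1)}.$$

c) $u^{(1)}=\lambda$ and $\bar u^{(0)}\ne u^{(0)}$.

d) For the $k$-th constraint $R(a,a',c)$: $p_k\neq q_k$ and, for $v\in\{p_k,q_k\}$,
$$\mathrm{Cyc}\big(v;\ a^{(N-k)},\ c^{(-k)},\ a'^{\,(2k-N)}\big).$$

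e) $H(b,o)$, and $H(a,c^{(N)})$ for each constraint $S(a,c)$.

### 2.2 From strict inequalities to comparisons of ratios

The preceding reduction needs both derivatives and affine pieces. The next ones work for strictly convex functions, and the first of them needs no derivative.

The starting problem is the solvability over $\mathbb R$ of a system $\mathcal P$ of inequalities $p_i>0$. The $p_i$ are sums of monomials, with integer coefficients in binary and exponents in unary. This problem is $\exists\mathbb R$-complete [13; 8, Prop. 3.5].

**Definition 2.1.** A *ratio system* consists of constraints $x<y$ and $T\succ T'$, where $T,T'$ are triples of variables. A *strict solution* satisfies the former, makes all the triples increasing, and gives $\rho(T)>\rho(T')$ for the latter. A *weak solution* is defined likewise, with $\rho(T)\ge\rho(T')$. ⊣

Both notions are invariant under increasing affine maps.

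**1. $\mathcal P\leadsto\Delta$ (passage to ratios).** The following lemma is proved in Subsec. 3.3.

**Lemma 2.2.** *From $\mathcal P$ one can compute in polynomial time a ratio system $\Delta$ with ratio constraints $T_k\succ T'_k$ ($k=1,\dots,m$), a rational assignment $\nu$, and a polynomially bounded integer $K\ge2$, such that:*

1. *if $\Delta$ has a weak solution, then $\mathcal P$ is solvable;*
2. *if $\mathcal P$ is solvable, then $\Delta$ has strict solutions arbitrarily close to $\nu$;*
3. *the triples $\nu T_k,\nu T'_k$ are increasing, and $\rho(\nu T_k)=\rho(\nu T'_k)$;*
4. *the numbers $s_k=|\nu T'_k|/|\nu T_k|$ lie in $[1/K,K]$, and $s_{k+1}-s_k\ge1/K$.*

**2. $\Delta\leadsto\psi_2,\psi_D$ (elimination of ratios).** Put $Q=4K$. For $k<m$, choose an integer $Q_k$ such that $r_k=Q_k/Q$ lies in $[s_k+1/Q,\ s_{k+1}-1/Q]$. Define the polynomially bounded integers

$$A_k=(m-k)Q,\qquad B_k=64K^4+Q_1+\dots+Q_{k-1}.$$

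The pure conjunction $\psi_2$ consists of the order constraints of $\Delta$ and, for each $k$, of

$$g^{B_k}\big(f(g^{A_k}(T_k))\big)=T'_k ,$$

together with literals stating that $T_k$ and all its successive images in this expression are increasing.

The pure conjunction $\psi_D$ consists of the order constraints of $\Delta$ and, for each $k$, with a fresh triple $V_k$, of

$$\mathrm{Inv}\big(f^{A_k}(T_k),V_k\big)\ \wedge\ f^{B_k+1}(V_k)=T'_k ,$$

together with literals stating that $f^j(T_k)$ is increasing for $0\le j\le A_k$, and that $f^j(V_k)$ is increasing for $1\le j\le B_k+1$.

## 3 Correctness of the Reductions

### 3.1 Mathematical tools

A convex piecewise affine function can be *smoothed* by convolution with an even, nonnegative $C^\infty$ kernel of integral 1 and small support. The result is convex and $C^\infty$, and it agrees with the original outside small neighbourhoods of the corners.

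The following criterion is known; compare [1] and steps 4.f–g of the algorithm in [2].

**Lemma 3.1.** *Given finitely many triples $(x_i,y_i,t_i)$, put $\delta_{ij}=y_j-y_i-t_i(x_j-x_i)$. A convex $C^1$ function with $f(x_i)=y_i$ and $f'(x_i)=t_i$ exists if and only if, for all $i,j$, either $\delta_{ij}>0$, or $\delta_{ij}=0$ and $t_i=t_j$. A strictly convex one exists if and only if, moreover, $\delta_{ij}>0$ whenever $x_i\ne x_j$.*

*Proof.* A convex function lies above each of its tangents, and is tangent to it at every point of contact. A strictly convex function meets each tangent once. This gives necessity.

Conversely, the maximum of the lines $y_i+t_i(x-x_i)$ coincides with the $j$-th line near $x_j$, so it suffices to smooth it. In the strict case, first subtract the data of $\varepsilon x^2$, which lowers $\delta_{ij}$ by $\varepsilon(x_j-x_i)^2$. For small $\varepsilon>0$ the new data can be interpolated, and we add $\varepsilon x^2$ back. ⊣

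The *chord slopes* of a finite set of points with distinct abscissae are the slopes between consecutive points. Suppose they increase strictly. Then the strict criterion holds for any choice of the $t_i$ strictly between the adjacent chord slopes, a missing slope counting as $\pm\infty$.

**Corollary 3.1.** *A conjunction of a pure formula with convexity atoms on distinct function variables translates in polynomial time into an existential formula of real algebra defining the same set.*

*Proof.* Name all subterms, as well as the value and derivative of each function at each of its arguments. For functions with a convexity atom, impose Lemma 3.1. For the others, require equal data at equal arguments; Hermite interpolation then provides the function. ⊣

### 3.2 Correctness of the equational reduction

**Theorem 3.1.** *From an existential formula $\Theta(z_1,\dots,z_d)$ of real algebra one can compute in polynomial time an equational pure formula $\psi$, whose only function variable is $f$, such that $\mathrm{Convex}(f)\wedge\psi$ defines the same subset of $\mathbb R^d$ as $\Theta$.*

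*Proof.* We show that $\varphi_\Theta$ defines this set in the variables $z_i^{(0)}$. By Lemma 2.1, it suffices to extract a solution of $\Sigma$ from every model, and to build a model from every well-signed solution.

**$\varphi_\Theta\Rightarrow\Sigma$)** Given a model, assign to each register $a$ the value of $a^{(0)}$.

By a) and Example 1.1, $o=0$. By b) and Example 1.2, $a^{(j)}=\lambda^ja$ with $\lambda\ne0$. Hence $u=1$ by c).

The three exponents in d) sum to zero, so Example 1.3 gives $aa'c=1$ for every $R$-constraint. In particular $\bar u^2=1$, and c) yields $\bar u=-1$.

For a constraint $S(a,c)$, apply $(\star)$ twice to $H(a,c^{(N)})$ and $H(b,o)$:

$$\lambda^Nc-0=(-\lambda^N)\cdot\lambda^{-N-1}\cdot\lambda^{N+1}(a-b).$$

Thus $a+c=b$.

**$\Sigma\Rightarrow\varphi_\Theta$)** Take a well-signed solution. Choose $C\ge2$ such that all nonzero register values have modulus in $[1/C,C]$. We build a convex piecewise affine function $F$, depending on a large $\lambda$ and a small $\varepsilon>0$.

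For the $k$-th constraint $R(a,a',c)$ put

$$\alpha_k=\lambda^{N-k}|a|,\qquad\beta_k=\lambda^{-k}c,\qquad\gamma_k=\lambda^{2k-N}|a'| .$$

These numbers are positive, and their product is 1. Set

$$e_1=-3C,\qquad e_2=e_1+\lambda^{-m-1},\qquad e_3=-\tfrac1{3C},\qquad e_0=e_1+\lambda^{-N}e_3,$$

and let $E(x)=e_0+\lambda^{-N-1}(x-b)$. Uniformly for $x\in[-2C,0]$,

$$e_1-E(x)=\lambda^{-N}\big(\tfrac1{3C}+O(1/\lambda)\big).\tag{2}$$

For $0\le k\le m$ put

$$x_k=e_1+k\varepsilon,\qquad y_k=e_3-\varepsilon\sum_{i\le k}\alpha_i,\qquad w_k=e_2-\varepsilon\sum_{i\le k}\alpha_i\beta_i .$$

Define $F$ by

$$F(x_k)=y_k,\qquad F(y_k)=w_k,\qquad F(w_k)=x_k,$$

$$F(x)=\begin{cases}-\lambda^N(x-e_0)&\text{if }x\le x_0,\\ E(-2C)&\text{if }-\frac52C\le x\le-2C,\\ E(x)&\text{if }-2C\le x\le-\frac1{2C},\\ \lambda x&\text{if }x\ge-2C/\lambda,\end{cases}$$

and by linear interpolation elsewhere. The two prescriptions at $x_0$ agree.

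The table lists the pieces from left to right. A slope has *order* $n$ if its modulus, divided by $\lambda^n$, tends to a positive constant as $\lambda\to\infty$. Only the two slopes marked † depend on $\varepsilon$; for them we give the limit as $\varepsilon\to0$. Rows 5 and 8 use (2).

| Interval | Slope | Sign | Order |
|---|---|---|---|
| $]-\infty,x_0]$ | $-\lambda^N$ | $-$ | $2m+2$ |
| $[x_{k-1},x_k]$, $k=1,\dots,m$ | $-\alpha_k$ | $-$ | $2m+1,\dots,m+2$ |
| $[x_m,w_m]$ † | $(e_1-e_3)/(e_2-e_1)$ | $-$ | $m+1$ |
| $[w_k,w_{k-1}]$, $k=m,\dots,1$ | $-\gamma_k$ | $-$ | $-2,-4,\dots,-2m$ |
| $[w_0,-\frac52C]$ | $(E(-2C)-e_1)/(-\frac52C-e_2)$ | $-$ | $-2m-2$ |
| $[-\frac52C,-2C]$ | $0$ | | |
| $[-2C,-\frac1{2C}]$ | $\lambda^{-N-1}$ | $+$ | $-2m-3$ |
| $[-\frac1{2C},y_m]$ † | $6C\,(e_2-E(-\frac1{2C}))$ | $+$ | $-m-1$ |
| $[y_k,y_{k-1}]$, $k=m,\dots,1$ | $\beta_k$ | $+$ | $-m,\dots,-1$ |
| $[y_0,-2C/\lambda]$ | $(-2C-e_2)/(-2C/\lambda-e_3)$ | $+$ | $0$ |
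| $[-2C/\lambda,+\infty[$ | $\lambda$ | $+$ | $1$ |

The orders decrease strictly along the negative slopes and increase strictly along the positive ones. Fix $\lambda$ large and then $\varepsilon$ small. The intervals then occur as listed, the slopes increase, and (2) is positive. In particular, $F$ is convex.

Put $\Lambda=\lambda^{N+1}$ and $f_0(x)=\Lambda F(x/\Lambda)$; this rescaling preserves slopes. Assign $o=0$ and $a^{(j)}=\lambda^ja$, so that c) holds. We check the other literals for $f_0$.

- For a), take $o'/\Lambda$ and $o''/\Lambda$ to be distinct interior points of the constant piece.
- For b), both $0$ and the points $a^{(j)}/\Lambda$ with $j\le N$ are at least $-C/\lambda$. They are therefore interior to the last piece.
- For d), $F$ maps $[x_{k-1},x_k]$ affinely onto $[y_k,y_{k-1}]$, this interval onto $[w_k,w_{k-1}]$, and this one back onto $[x_{k-1},x_k]$. The composite fixes the endpoints, so it is the identity. The three slopes are $a^{(N-k)}$, $c^{(-k)}$ and $a'^{\,(2k-N)}$. Take $p_k/\Lambda$ and $q_k/\Lambda$ to be distinct interior points of $[x_{k-1},x_k]$.
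- For e), let $a$ be $b$ or the first argument of an $S$-constraint. Then $a^{(N+1)}/\Lambda=a\in[-C,-1/C]$ is interior to the piece where $F=E$. By (2), $E(a)$ is interior to the first piece. The two slopes are as required, and $f_0^2(a^{(N+1)})=\lambda^N(b-a)$.

No argument of $f$ or $D[f]$ is a corner of $f_0$. Smoothing $f_0$ therefore gives a model. ⊣

**Corollary 3.2.** *The formulas $\mathrm{Convex}(f)\wedge\psi$, with $\psi$ equational and pure, define exactly the semialgebraic sets over $\mathbb Q$. Their satisfiability problem is $\exists\mathbb R$-complete.*

*Proof.* Combine Theorem 3.1, Corollary 3.1 and quantifier elimination [16]. ⊣

For instance, such a formula can force a variable to equal any given real algebraic number. So, with no complexity assumption, no translation of these formulas into linear arithmetic with rational coefficients preserves the sets they define.

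### 3.3 Correctness of the reductions through ratios

*Proof of Lemma 2.2.* Homogenize each $p_i$ to a positive degree with a new variable $X_0$, and add the inequality $X_0>0$. Solvability is unaffected, and a solvable system now has solutions arbitrarily near the origin.

**A circuit.** We use circuits with input nodes, constants $0$, $1$, $h=\frac12$, and gates

$$\mathrm{mix}(a,c,t)=(1-t)a+tc .$$

The *nominal value* of a node is its value when all inputs equal $\frac12$. The circuits can compute $xy=\mathrm{mix}(0,x,y)$, the constant $\frac58=\mathrm{mix}(h,1,hh)$, and

$$x\oplus y=\mathrm{mix}\big(\mathrm{mix}(0,x,h),\,\mathrm{mix}(y,1,h),\,h\big)=\tfrac14(1+x+y).$$

A *code of weight $n$* for a polynomial $p$ is a pair $(v,v')$ of nodes of nominal value $\frac12$ with $v-v'=4^{-n}p$. Each variable $X_j$ is coded with weight 0 by two inputs. If $(v,v')$ and $(w,w')$ code $p$ and $q$ with weights $n$ and $n'$, then:

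- $(v',v)$ codes $-p$ with weight $n$;
- $(v\oplus h,\ v'\oplus h)$ codes $p$ with weight $n+1$;
- $(v\oplus w,\ v'\oplus w')$ codes $p+q$ with weight $n+1$, if $n=n'$;
- $\big((vw\oplus v'w')\oplus\frac58,\ (vw'\oplus v'w)\oplus\frac58\big)$ codes $pq$ with weight $n+n'+2$.

Build monomials one factor at a time, and coefficients by doubling and adding. This yields codes for all the $p_i$, of polynomial size and weight. By inspection, all nominal values are multiples of $\frac1{16}$ in $[0,1]$, and every gate nominally has $a<c$ and $0<t<1$.

Add two further inputs $h^-,h^+$. For $x\in\{h^-,h^+\}$, add the gates computing

$$J(x)=\mathrm{mix}\big(\mathrm{mix}(0,x,x),\,\mathrm{mix}(x,1,x),\,x\big)=x+x(1-x)(2x-1).$$

They have the same nominal properties and do not use $h$.

**The system.** Each node $v$ receives variables $v^-,v^+$, meant as lower and upper bounds, and $\nu$ gives both the nominal value of $v$. For an input, the two variables coincide. For $0$ and $1$ they are single variables $O$ and $I$. For $h$ they are $h^-$ and $h^+$.

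For each gate $v=\mathrm{mix}(a,c,t)$ impose

$$(O,t^-,I)\succ(a^-,v^-,c^-),\qquad(a^+,v^+,c^+)\succ(O,t^+,I).$$

Impose also $J(h^-)^+<h^-$ and $h^+<J(h^+)^-$. Finally, for the code $(v,v')$ of each $p_i$, impose $v'^{+}<v^-$. Property 3 is immediate.

**Property 1.** Normalize a weak solution so that $O=0$ and $I=1$, and evaluate the circuit on its inputs. Suppose the three arguments of a gate lie between their bounds. Since $a^-<c^-$ and $0<t^-\le t\le t^+<1$,

$$v^-\le\mathrm{mix}(a^-,c^-,t^-)\le\mathrm{mix}(a^-,c^-,t)\le\mathrm{mix}(a,c,t)=v .$$

Likewise $v\le v^+$. Applied to the gates of $J$, this gives $J(h^-)<h^-$ and $J(h^+)>h^+$. As $0<h^\pm<1$, we obtain $h^-<\frac12<h^+$. By induction every node now lies between its bounds, and the last constraints give $p_i>0$ for all $i$.

**Property 2.** Take a solution $X$ near the origin and give the inputs coding $X_j$ the values $\frac12+X_j$ and $\frac12$. Put $O=0$, $I=1$, $h^\pm=\frac12\pm\delta$ and, gate by gate,

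$$v^\pm=\mathrm{mix}(a^\pm,c^\pm,t^\pm)\pm\varepsilon .$$

For small $\delta>0$, and then small $\varepsilon>0$, this is a strict solution close to $\nu$.

**Property 4.** Give each constraint $T\succ T'$ its own prime $\pi>16$, using the smallest available ones. Replace the constraint by $T\succ U$ and $U\succ T'$, where $U$ is a fresh triple with $\nu U=\pi\cdot\nu T$. Properties 1–3 persist. For property 2, choose $U$ near $\nu U$ with ratio strictly between $\rho(T')$ and $\rho(T)$.

The two new quotients of lengths are $\pi$ and $i/(j\pi)$, with $1\le i,j\le16$. Each determines $\pi$, so all the quotients are distinct. Their numerators and denominators are at most $W=16\max\pi$. Sort the constraints by quotient and take $K=W^2$. ⊣

Put $\kappa=\exp(-1/(32K^3))$.

**Lemma 3.2.** *Suppose $\mathcal P$ is solvable, and let $\varepsilon>0$. There are a strict solution of $\Delta$ with all values within $\varepsilon$ of $1$, and a function $G(\xi)=\kappa\xi+\delta e^{\xi}$ with $0<\delta<\varepsilon$, with the following property. Let $\Pi$ consist of the $3m$ points*

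$$\big(G^{A_k}(v),\ G^{-B_k}(v')\big),$$

*where $v,v'$ are corresponding entries of $T_k,T'_k$. These points have distinct abscissae, and their chord slopes increase strictly and exceed $2$.*

*Proof.* Put $x_k=\kappa^{A_k}$, $y_k=\kappa^{-B_k}$ and $\hat s_k=s_ky_k/x_k$. Then $\hat s_1\ge e^{2K}/K>2$.

Let $X=\kappa^{-Q}=\exp(1/(8K^2))$, so that $X<1+1/(4K^2)$. We have $x_{k+1}=Xx_k$ and $y_{k+1}=X^{r_k}y_k$. By the mean value theorem, the chord from $(x_k,y_k)$ to $(x_{k+1},y_{k+1})$ has slope

$$\hat r_k=\frac{y_k}{x_k}\,r_k\,\zeta^{\,r_k-1}\qquad\text{for some }\zeta\in\,]1,X[ .$$

Hence

$$\frac{\hat r_k}{\hat s_k}=\frac{r_k}{s_k}\,\zeta^{\,r_k-1},\qquad\frac{\hat s_{k+1}}{\hat r_k}=\frac{s_{k+1}}{r_k}\,(X/\zeta)^{r_k-1}.$$

In both products, the first factor is at least $1+1/(4K^2)$ and the second exceeds $1/X$. Thus $\hat s_k<\hat r_k<\hat s_{k+1}$.

Take a strict solution, transform it by $v\mapsto1+\theta v$ with $\theta>0$, and let $\delta=0$ for the moment. Write $\rho=\rho(T_k)$, $\rho'=\rho(T_k')$ and $s=|T'_k|/|T_k|$. The two chord slopes within the $k$-th group of three points are

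$$\frac{y_k}{x_k}\,s\,\frac{\rho'}{\rho}\ <\ \frac{y_k}{x_k}\,s\,\frac{1-\rho'}{1-\rho}.$$

They do not depend on $\theta$, and both tend to $\hat s_k$ as the original solution tends to $\nu$. As $\theta\to0$, the group tends to $(x_k,y_k)$, so the slope from it to the next group tends to $\hat r_k$.

The required inequalities therefore hold for a solution close to $\nu$ and a small $\theta$. Being strict, they persist for small $\delta>0$. ⊣

Note that $G$ is a strictly convex increasing bijection of $\mathbb R$.

**Theorem 3.2.** *Let each of $P,P'$ be $\mathrm{Convex}$ or $\mathrm{Strict\_Convex}$. The following are equivalent:*

1. *$\mathcal P$ is solvable;*
2. *$P(f)\wedge P'(g)\wedge\psi_2$ is satisfiable;*
3. *$P(f)\wedge\psi_D$ is satisfiable.*

*Proof.* **$2\Rightarrow1$ and $3\Rightarrow1$)** By Examples 1.4 and 1.5, the ratio never increases along the chain from $T_k$ to $T'_k$. So a model gives a weak solution of $\Delta$, and Lemma 2.2 applies.

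**$1\Rightarrow2$)** Use Lemma 3.2. Take $g=G$, and let $f$ be a strictly convex interpolant of $\Pi$, given by Lemma 3.1.

**$1\Rightarrow3$)** Put $c=\kappa^{A_1}/2$. Apply Lemma 3.2 with $\varepsilon$ so small that $G(c)<c$ and all the numbers

$$G^j(v)\quad(0\le j\le A_k),\qquad G^{-j}(v')\quad(0\le j\le B_k)$$

exceed $c$. This is possible because their limits as $\varepsilon\to0$ are at least $2c$. We assemble points of the graph of $f$ in three stages.

*Stage 1: joining $G$ and $\Pi$.* Take the following points:

- on the right, $(\xi,G(\xi))$ for $\xi=G^j(v)$ with $0\le j<A_k$, and for $\xi=G^{-j}(v')$ with $1\le j\le B_k$;
- in the middle, $(c,c)$;
- on the left, the mirror images $(-L-\xi,\xi')$ of the points $(\xi,\xi')\in\Pi$.

Choose $L$ so that the chord from the rightmost mirror image to $(c,c)$ has slope $-2$. Then $-L-\xi<c<\xi$ for all $(\xi,\xi')\in\Pi$, and so $\xi+L/2>0$.

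The chord slopes on the left increase strictly and are below $-2$. The chord from $(c,c)$ to the first point on the right has positive slope. That slope is smaller than the later ones, because $(c,c)$ lies above the graph of $G$. Hence all chord slopes increase strictly.

*Stage 2: turning the mirror into an inversion.* Apply $\xi\mapsto-1+\theta(\xi+L/2)$, with $\theta>0$ small, to both coordinates and to the variables of $\Delta$. Slopes are unchanged. Each abscissa of $\Pi$ becomes a number $x\in\,]-1,0[$ with $x=-1+O(\theta)$. Its mirror image becomes $-2-x=1/x+O(\theta^2)$.

Move this mirror abscissa to $x'=1/x+\theta^2$ if $x$ is the middle entry of its triple, and to $x'=1/x-\theta^2$ otherwise. The numbers $x'$ are the values of the triples $V_k$. The gaps between abscissae are proportional to $\theta$, so the chord slopes change by $O(\theta)$. For small $\theta$ they still increase strictly, and each $V_k$ is decreasing.

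For each of the $3m$ pairs $(x,x')$, choose $\mu\in\,]-1,0[$ close to $x$, with all the $\mu$ distinct, such that

$$\begin{cases}\mu<x\ \text{ and }\ 1/\mu<x'&\text{for middle entries,}\\ x<\mu\ \text{ and }\ x'<1/\mu&\text{for outer entries.}\end{cases}\tag{3}$$

*Stage 3: inserting orbits of period two.* Order these numbers as $\mu_1<\dots<\mu_{3m}$. From the middle point, which lies on the diagonal, draw to the right a very short polygonal line with slopes $\mu_1,\dots,\mu_{3m}$. Add its reflection in the diagonal. The result is convex, since its slopes are

$$1/\mu_{3m}<\dots<1/\mu_1<\mu_1<\dots<\mu_{3m}.$$

On the edge of slope $\mu$, mark two interior points $(p,p^*)$ and $(q,q^*)$ with $p<q$. Mark also their reflections $(p^*,p)$ and $(q^*,q)$. Replace the middle point by all the marked points.

The chord slopes among the marked points increase strictly and are close to $-1$. The preceding slope is close to $-2$, and the following one is positive. So the whole set still has strictly increasing chord slopes.

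By Lemma 3.1 it has a strictly convex interpolant $f$. We may take $f'$ as close as we wish to $\mu$ at $p,q$, and to $1/\mu$ at $p^*,q^*$. Each pair $p,q$ satisfies (1), and (3) gives the required instances of Above and Below. The remaining literals hold because $f$ follows the rescaled $G$ on the right and sends $V_k$ to the rescaled $G^{-B_k}(T_k')$. ⊣

## 4 A Decision Algorithm for One Convexity Atom

Without its derivative, a single convex function obeys only simple order-theoretic laws.

**Definition 4.1.** A *pattern* is a map $\sigma\colon X_0\to X$, where $X$ is a finite linear order and $X_0\subseteq X$. A function $f$ *realizes* it if $f(\iota x)=\iota(\sigma x)$ on $X_0$ for some increasing injection $\iota\colon X\to\mathbb R$.

A triple $x<y<z$ in $X_0$ is *level* if $\sigma x=\sigma y=\sigma z$. It is *fixed* if $\sigma$ fixes its three elements. ⊣

**Theorem 4.1.** *A pattern is realized by a convex $C^1$ function if and only if:*

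- **(C1)** *every triple $x<y<z$ in $X_0$ is level or satisfies $\sigma y<\max(\sigma x,\sigma z)$;*
- **(C2)** *every such triple with $\sigma x\le x$ and $\sigma z\le z$ is fixed or satisfies $\sigma y<y$;*
- **(C3)** *no element belongs both to a level triple and to a fixed triple.*

*It is realized by a strictly convex $C^1$ function if and only if (C1) and (C2) hold and no triple is level or fixed. In both cases $\iota$ can be chosen with rational values.*

*Proof.* ('$\Rightarrow$') A convex function attaining its maximum over an interval at an interior point is constant there. Applied to $f$ and to $f-\mathrm{id}$, this gives (C1) and (C2). We have $f'=0$ on the hull of a level triple and $f'=1$ on the hull of a fixed triple. This gives (C3) and the strict case.

('$\Leftarrow$') It suffices to find $\iota$ with the following property.

> (∗) Any three consecutive points $(\iota x,\iota\sigma x)$ have strictly increasing chord slopes, unless they come from a level or fixed triple.

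Indeed, (∗) is an open condition, so $\iota$ can then be made rational. Assign derivative 0 to members of level triples and 1 to members of fixed triples, as (C3) permits. At every other point, assign a derivative strictly between the adjacent chord slopes. Each resulting line supports the convex polygonal line through the points. If it contains a second point, then both points belong to level triples or both belong to fixed triples. So Lemma 3.1 applies.

We may assume $X_0\neq\emptyset$. Let $l$ and $r$ be the first and last elements at which $\sigma$ is minimal. By (C1), $\sigma$ is strictly decreasing on $X_-=\{x\in X_0:x\le l\}$, constant from $l$ to $r$, and strictly increasing on $X_+=\{x\in X_0:x\ge r\}$. If the middle element of a triple lies in $[l,r]$, the signs of the slopes give (∗). So only triples within $X_-$ or within $X_+$ need attention.

**Case 1: some $y<z$ in $X_+$ have $\sigma y\ge y$ and $\sigma z\le z$.** Then $\sigma r\ge r$. This is given if $y=r$, and otherwise follows from (C2) applied to $r<y<z$. Thus no element below $r$ is a value of $\sigma$.

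Place $X$ in $\mathbb R$ in any increasing way. Interpolate $\sigma$ linearly on $X_+$, and extend it with slope $\frac12$ on the left and slope $2$ on the right. This gives an increasing homeomorphism $\tau$ of $\mathbb R$.

By (C2), the elements of $X_+$ with $\sigma x\le x$ form a block of consecutive elements. Either all of them are fixed, or all the inner ones have $\sigma x<x$. Hence $\{x:\tau(x)\le x\}$ is a compact interval $[s,t]$, and on its interior either $\tau<\mathrm{id}$ throughout or $\tau=\mathrm{id}$ throughout. With $\chi(x)=\frac12\sqrt{1+x^2}$, put, respectively,

$$F(x)=x+\chi\big(x-\tfrac{s+t}2\big)-\chi\big(\tfrac{t-s}2\big)\qquad\text{or}\qquad F(x)=x+\chi\big(\operatorname{dist}(x,[s,t])\big)-\chi(0).$$

Then $F$ is a convex increasing homeomorphism, and it is affine on an interval only if it is the identity there. Moreover, $F-\mathrm{id}$ and $\tau-\mathrm{id}$ have the same sign everywhere.

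It follows that $\iota\circ\tau=F\circ\iota$ for some increasing homeomorphism $\iota$. To obtain it, take the identity on the fixed points. In each complementary interval choose a point $x$, map the segment from $x$ to $\tau(x)$ affinely onto the segment from $x$ to $F(x)$, and extend by the conjugacy equation.

This $\iota$ puts the points of $X_+$ on the graph of $F$, so (∗) holds on $X_+$. The elements below $l$ are not values of $\sigma$ and can be moved freely, keeping their order. Going leftwards from $l$, place them so that the chord slopes on $X_-$ are $-1,-2,\dots$

**Case 2: there is no such pair.** Identify $X$ with $\{1,\dots,n\}$. There is then $\pi\in\frac12\mathbb Z$ such that $\sigma x-x$ has the sign of $x-\pi$ on $X_+$. Put

$$w_j=n^{|2j-1-2\pi|},\qquad U(i)=w_1+\dots+w_i,\qquad\iota(i)=5^{U(i)}.$$

For $y<z$ in $X_+$ we claim that

$$U(\sigma z)-U(\sigma y)>U(z)-U(y).\tag{4}$$

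If $y\le\pi\le z$, the interval $[\sigma y,\sigma z]$ properly contains $[y,z]$. If $z<\pi$, the single summand $w_{\sigma y+1}$ of the left side exceeds the right side. If $y>\pi$, the summand $w_{\sigma z}$ does.

For $i<j$, the difference $\iota(j)-\iota(i)$ lies between $\frac12\iota(j)$ and $\iota(j)$. So for consecutive $x<y$ in $X_+$, the chord slope is within a factor 2 of $5^{U(\sigma y)-U(y)}$. By (4) these integer exponents increase strictly, and hence so do the slopes.

For consecutive $x<y$ in $X_-$, the slope is negative, with modulus within a factor 2 of $5^{U(\sigma x)-U(y)}$. These exponents decrease strictly. Thus (∗) holds. ⊣

We can now state the threshold.

**Theorem 4.2.** *Fix a conjunction $\Phi$ of $k$ convexity atoms, strict or not, on distinct function variables $f_1,\dots,f_k$. Consider the satisfiability of $\Phi\wedge\psi$ for pure formulas $\psi$.*

1. *If $k=0$, or if $k=1$ and $D[f_1]$ is forbidden, the problem is NP-complete. Every satisfiable instance has a model in which all its terms are rational.*
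2. *If $k=1$ and $D[f_1]$ is allowed, or if $k\ge2$ with or without derivatives, the problem is $\exists\mathbb R$-complete. This holds already for conjunctions of literals.*

*Proof.* For 1, guess a total preorder on the subterms of $\psi$. Check that it makes $\psi$ true, and that each symbol $g$ or $D[g]$ takes equivalent arguments to equivalent values. If $k=1$, check also the conditions of Theorem 4.1 for the pattern of $f_1$.

These checks take polynomial time, and the preorder induced by a model passes them. Conversely, if they succeed, Theorem 4.1 supplies rational values and the function $f_1$; for $k=0$, any rational placement will do. Hermite interpolation supplies the other functions. NP-hardness comes from the Boolean connectives.

For 2, membership is Corollary 3.1 and hardness is Theorem 3.2. ⊣

## 5 Related Work and Conclusions

### 5.1 Related literature and complexity issues

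The class $\exists\mathbb R$ lies between NP and PSPACE; see the compendium [12]. Hardness of $RDF^+$ for this class is immediate from its arithmetic. Without arithmetic, one can express collinearity by using a separate linear function for each line. Hardness then follows from the work of Mnëv [10] and Shor [14]; Davis, Gotts and Cohn [5] obtain related hardness results for spatial constraints with convexity. That route needs unboundedly many convexity and concavity atoms. To our knowledge, no such lower bound was known for arithmetic-free formulas with a bounded number of them.

Several ingredients are borrowed. Recovering addition from multiplication and a shift is a standard device in universality proofs. Replacing exact values by enclosing ones follows the spirit of the general-position arguments in [10, 14]. Confining variables to tiny ranges is also standard; see Miltzow and Schmiermann [9], whose classification assumes that addition is available. The conjugacy construction in Sec. 4 is classical.

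On the algorithmic side, equational pure formulas without a convexity atom are decidable in polynomial time by congruence closure [11]. By Corollary 3.2, a single atom $\mathrm{Convex}(f)$ makes them $\exists\mathbb R$-complete. Sofronie-Stokkermans [15] reduces ground problems about monotone, bounded or Lipschitz functions to problems in the underlying numerical theory. Friedman and Seress [6, 7] study quantified sentences about one function on the ordered line.

### 5.2 Conclusions and open problems

Any satisfiability test for $RDF^+$ decides the whole existential theory of the reals, even when restricted to equalities and disequalities involving one convex function and its derivative. For the fragments in Theorem 4.2, and unless $\mathrm{NP}=\exists\mathbb R$, a nondeterministic polynomial-time test exists exactly when at most one function is declared convex and its derivative is absent.

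We have not treated the concavity predicates. The change of coordinate $x\mapsto-x$ does not transfer the results involving $D$, since it negates values but preserves slopes. We also do not know whether the NP bound survives the addition of monotonicity atoms and function comparisons over intervals. Finally, our lower bounds for strictly convex functions use the order symbol, and their equational counterparts remain open.

## References

1. D. Azagra, C. Mudarra. Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$. *Proc. London Math. Soc.* 114, 2017.
2. G. Buriola, D. Cantone, G. Cincotti, E. G. Omodeo, G. T. Spartà. Decision algorithms for fragments of real analysis. III: A theory of differentiable functions with (semi-)open intervals. arXiv:2507.02742, 2025.
3. D. Cantone, G. Cincotti, G. Gallo. Decision algorithms for fragments of real analysis. I. Continuous functions with strict convexity and concavity predicates. *J. Symbolic Comput.* 41, 2006.
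4. D. Cantone, A. Ferro, E. G. Omodeo, J. T. Schwartz. Decision algorithms for some fragments of analysis and related areas. *Comm. Pure Appl. Math.* 40, 1987.
5. E. Davis, N. M. Gotts, A. G. Cohn. Constraint networks of topological relations and convexity. *Constraints* 4, 1999.
6. H. Friedman, Á. Seress. Decidability in elementary analysis. I. *Adv. Math.* 76, 1989.
7. H. Friedman, Á. Seress. Decidability in elementary analysis. II. *Adv. Math.* 79, 1990.
8. J. Matoušek. Intersection graphs of segments and $\exists\mathbb R$. arXiv:1406.2636, 2014.
9. T. Miltzow, R. F. Schmiermann. On classifying continuous constraint satisfaction problems. *Proc. FOCS 2021*.
10. N. E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Math.* 1346, 1988.
11. G. Nelson, D. C. Oppen. Fast decision procedures based on congruence closure. *J. ACM* 27, 1980.
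12. M. Schaefer, J. Cardinal, T. Miltzow. The existential theory of the reals as a complexity class: A compendium. arXiv:2407.18006, 2024.
13. M. Schaefer, D. Štefankovič. Fixed points, Nash equilibria, and the existential theory of the reals. *Theory Comput. Syst.* 60, 2017.
14. P. W. Shor. Stretchability of pseudolines is NP-hard. In *Applied Geometry and Discrete Mathematics*, AMS, 1991.
15. V. Sofronie-Stokkermans. Efficient hierarchical reasoning about functions over numerical domains. *Proc. KI 2008*, 135–143.
16. A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.
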